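\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Attacks on Decoy Ballots in an Open Market:\\ A Second Buyer, the Devil's Menu and Shepp's Urn}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the number of real ballots in each district is known, the Devil's Menu of Gersbach, Mamageishvili and Tejada lets an adversary buy real ballots while paying next to nothing for decoys. We add a passive rival, who reads the full record of the adversary's mechanism and then buys every unsold ballot that looks profitable. Suppose that real ballots are assigned uniformly within districts, that the rival earns a fixed positive margin on a real ballot but cannot profit from buying blindly, and that citizens pay no fees and sell voluntarily for immediate payment. We prove that in every sequential equilibrium of every finite mechanism, a fixed share of the real ballots costs at least $1-O(r^{-1/2})$ times its brute-force price, where $r$ is the number of real ballots per district. For an adversary who targets an expected share, we find the exact constant of the $r^{-1/2}$ term. An asymptotically optimal attack buys out some of the decoys and then plays Shepp's urn game on the remaining ballots.
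\end{abstract}

\section{Introduction}

In random sample voting, a small random group decides on behalf of all citizens. To protect this group against vote buying, \citet{chaum} proposed issuing \emph{decoy ballots}, which look real to a buyer but are not counted. A buyer who cannot tell the two kinds apart must pay for many decoys with each real ballot.\footnote{\citet{parkes} give a game-theoretic analysis of this defense.}

\citet{gmt17}, henceforth GMT, showed that this protection can collapse if the number of real ballots in each district is known. Their \emph{Devil's Menu} asks citizens to declare their ballots and passes over districts with too many claims to a real one. If a district has $n$ citizens, of whom $r$ hold a real ballot worth $V$ to them, its price falls from $nV$ to about $rV$.\footnote{\citet{gmt22} develop such mechanisms for markets with lemons. Checking one report against correlated reports is also the idea behind \citet{cm}.} GMT suggest running the attack as a smart contract on a blockchain. They note that the prospect of a second round undermines their one-district mechanism, and they leave the case of two adversaries open.

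An ordinary smart contract can be read by anyone. We therefore add a particularly passive second adversary, whom we call the \emph{rival}. The rival waits until the mechanism has ended, reads its record, and buys those unsold ballots that are sufficiently likely to be real. This is enough to upset the Devil's Menu. A false claim still disqualifies the district, but it leaves a list of $r+1$ claimants of whom $r$ are real. The rival buys from all of them, and the liar receives the full price.

The question is whether a better mechanism can repair the attack. The adversary could question citizens over many rounds, have them randomize their answers, and break off when the count begins to look suspicious. She would then hope to detect a false claim before the record shows who holds the real ballots. We determine how much she can gain by any such procedure, provided that, as in GMT, citizens pay no fees and decide whether to sell when they know their price.

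We obtain three results. First, if the rival values a real ballot at a fixed $W>V$ and blind buying is unprofitable, then no finite mechanism saves more than a fraction $O(r^{-1/2})$ of the brute-force cost of a fixed share of the real ballots. The bound is explicit and holds in every sequential equilibrium, although the number of real ballots is known exactly. Second, when the share is required in expectation, we find the optimal saving up to a factor $1+o(1)$ as $r\to\infty$. The constant comes from the optimal stopping problem of \citet{shepp}. Third, we locate the boundary of the result. The relative saving vanishes whenever $r(1-V/W)\to\infty$, whereas decoys can be avoided altogether if $W-V\le V/r$ or if the rival sees only who has sold. A rival who appears with probability $\lambda$ preserves, asymptotically, a fraction $\lambda$ of the cost of the decoys.

To our knowledge, no earlier lower bound covers all interactive attacks in this setting. That disclosure to later buyers constrains screening is well understood.\footnote{See \citet{cp} and \citet{dworczak} on mechanism design with aftermarkets, and \citet{hv} and \citet{fos} on public and private offers in markets for lemons.} Our contribution is to show that it removes almost all the value of knowing the count, and to compute what remains. The proof starts from the product structure of transcript probabilities, a standard tool in communication complexity \citep[see][]{bjks}.

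Section~\ref{sec:model} sets up the game. Section~\ref{sec:lower} proves the explicit lower bound, and Section~\ref{sec:sharp} finds the best attack. Section~\ref{sec:ext} treats variants of the rival and the market for lemons, and Section~\ref{sec:conc} closes with open questions.

\section{The Model}\label{sec:model}

There are $\bar k\ge1$ districts. District $k$ has $n_k$ citizens, of whom $r_k$ are \emph{real voters} and the others \emph{decoy voters}, with $1\le r_k<n_k$. These numbers are common knowledge. The set of real voters is uniformly distributed within each district, independently across districts, and each citizen knows only his own type. A real voter values his ballot at $V>0$ and a decoy voter at $0$. All players are risk neutral.

The adversary commits to a \emph{mechanism}. This is a finite game tree with perfect recall whose moves belong to chance or to citizens. The tree and its information sets do not depend on types. Otherwise they are arbitrary, so messages may be simultaneous or sequential, and may be hidden from other citizens. Payments obey two rules.
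\begin{enumerate}
\item A ballot changes hands only when its holder accepts a known price, which he is free to decline.
\item Citizens never pay. They may receive bonuses before they sell. After selling they may still send messages, but receive nothing more.
\end{enumerate}
All the menus in GMT satisfy these rules.

When the mechanism ends, the rival observes its complete history $\tau$ and may buy any unsold ballots at the price $V$.\footnote{We suppress the arbitrarily small premium that makes a real voter strictly willing to sell. Thus the rival's offers are always accepted.} The rival values each real ballot at $W>V$ and each decoy at $0$. Write
\[
\theta=V/W\in(0,1),
\]
and let $\pi_i=\pi_i(\tau)$ be the rival's belief that citizen $i$ is a real voter. The rival buys an unsold ballot if $\pi_i>\theta$ and leaves it if $\pi_i<\theta$. We assume throughout that
\begin{equation}\label{eq:blind}
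\theta\ge\frac{r_k+1}{n_k+1}\qquad\text{for all }k.
\end{equation}
This is marginally stronger than requiring that blind buying be unprofitable.

By an \emph{equilibrium} we mean a sequential equilibrium, pure or mixed \citep{kw}. In particular, beliefs are limits of Bayesian posteriors under completely mixed strategies that converge to the equilibrium strategies. We denote by $C_k$ the adversary's expected expenditure in district $k$, and by $\ell_k$ the expected number of real ballots she buys there. The benchmark is the \emph{brute-force attack}, which offers $V$ to the whole district with probability $\ell_k/r_k$ and costs $Vn_k\ell_k/r_k$.

\section{The Limits of Any Menu}\label{sec:lower}

\subsection{One real voter too many}

Fix a mechanism, an equilibrium and a district, and drop the index $k$. Sums over $i$ run over this district. Let $S$ be its set of real voters and $X=|S|$. We use three distributions of $(S,\tau)$. In each of them, every citizen plays the equilibrium strategy of his type, and the other districts are drawn as in the model.
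\begin{itemize}
\item Under $P$, the set $S$ is a uniform set of size $r$. This is actual play.
\item Under $P^+$, it is a uniform set of size $r+1$. This describes play when one decoy voter imitates a real voter.
\item Under $Q$, citizens belong to $S$ independently, with a probability $\rho\in(0,1)$ that we will choose.
\end{itemize}
Thus $P$ and $P^+$ are obtained from $Q$ by conditioning on $X=r$ and $X=r+1$. Let $z=Q(X=r)$ and $z^+=Q(X=r+1)$.

Given $S$, the probability of reaching a node $h$ has the form
\begin{equation}\label{eq:product}
c(h)\prod_{i\in S}w_i^R(h)\prod_{i\notin S}w_i^D(h).
\end{equation}
Here $w_i^R(h)$ and $w_i^D(h)$ are the products of the probabilities with which the two types of citizen $i$ make his moves on the way to $h$. The factor $c(h)$ accounts for chance and for the other districts. Under $Q$, types therefore remain independent at every node, and a move can change only the mover's posterior.

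For a terminal history with $Q(\tau)>0$, put
\[
a_i=Q(i\in S\mid\tau),\qquad f(j)=Q(X=j\mid\tau),\qquad \Delta=f(r+1)-f(r),
\]
\[
M=\sum_ia_i-r,\qquad \sigma^2=\sum_ia_i(1-a_i).
\]
Given $\tau$, the variable $X$ is a sum of independent Bernoulli variables, with mean $r+M$ and variance $\sigma^2$. We use two classical facts about such sums \citep[see][]{pitman}. Their distribution is log-concave and supported on an interval. Moreover, if $\sigma>0$, then
\begin{equation}\label{eq:llt}
\sup_j\left|\sigma f(j)-\varphi\Big(\frac{j-r-M}{\sigma}\Big)\right|\le\frac{c_0}{\sigma},
\end{equation}
where $\varphi$ is the standard normal density and $c_0$ is an absolute constant.

The first lemma controls the rival's beliefs after an imitation, including at histories off the equilibrium path.

\begin{lemma}\label{lem:beliefs}
Suppose $P^+(\tau)>0$, and let $\pi_i^+=P^+(i\in S\mid\tau)$. Then
\[
\pi_i\le\pi_i^+\qquad\text{and}\qquad(1-a_i)\,\pi_i^+f(r+1)=a_i(1-\pi_i)f(r).
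\]
\end{lemma}

\begin{proof}
First take completely mixed strategies and their Bayesian beliefs. Let $f_i$ be the distribution of $|S\setminus\{i\}|$ under $Q(\cdot\mid\tau)$, so that $f(j)=a_if_i(j-1)+(1-a_i)f_i(j)$. Then
\[
\pi_if(r)=a_if_i(r-1),\quad(1-\pi_i)f(r)=(1-a_i)f_i(r),\quad\pi_i^+f(r+1)=a_if_i(r).
\]
These relations give the identity. They also give
\[
(\pi_i^+-\pi_i)f(r)f(r+1)=a_i(1-a_i)\big[f_i(r)^2-f_i(r-1)f_i(r+1)\big]\ge0,
\]
by log-concavity. Now pass to the limit along the sequence that defines the equilibrium beliefs. In the limit, $Q(\tau)>0$ and $f(r+1)>0$, because $P^+(\tau)>0$. Hence $a_i$, $f$ and $\pi_i^+$ converge to their equilibrium values, and both assertions persist.
\end{proof}

Let $\chi_i(\tau)$ be the probability, given $\tau$, that ballot $i$ ends up sold to either buyer. Define
\[
u(\tau)=\sum_i(1-\chi_i)\pi_i,\qquad G=\E_{P^+}u-\E_Pu,\qquad\mu=\frac{n-r}{r+1}.
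\]
Thus $u$ is the number of real ballots that the rival expects to remain unsold. We have $\sum_i\pi_i=r$ at every history, and $\chi_i<1$ implies $\pi_i\le\theta$. Therefore
\begin{equation}\label{eq:u}
0\le u\le r,\qquad(1-\theta)u\le\sum_i\pi_i(1-\pi_i).
\end{equation}
Since $P(\tau)=Q(\tau)f(r)/z$ and $P^+(\tau)=Q(\tau)f(r+1)/z^+$, we also have
\begin{equation}\label{eq:G}
G=\frac{\E_Q[u\Delta]}{z^+}-\Big(1-\frac z{z^+}\Big)\E_Pu.
\end{equation}
The quantity $G$ bounds how many sales can be withheld in response to a false claim. The next lemma turns it into a bound on cost.

\begin{lemma}\label{lem:rent}
Let $\ell'$ be the expected number of real ballots that the rival buys in the district. Then $\E_Pu=r-\ell-\ell'$, and
\[
\frac CV\ge\ell+\mu(\ell-G)+\Big(\mu-\frac{1-\theta}{\theta}\Big)\ell'.
\]
\end{lemma}

\begin{proof}
Beliefs are correct on the equilibrium path, which gives the first claim.

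A real voter can always keep his ballot or sell it to the rival. By the payment rules and sequential rationality, he therefore accepts no price below $V$ at any information set. So a decoy voter $i$ who copies the strategy of his real type earns at least $V\chi_i(\tau)$ in expectation, given $\tau$. His equilibrium payoff is at least the expected payoff from this deviation.

Weight this inequality by the probability that $i$ is a decoy voter, and sum over $i$. The map $(S,i)\mapsto(S\cup\{i\},i)$ is a bijection from $r$-sets with a marked nonmember to $(r+1)$-sets with a marked member, and $\binom n{r+1}/\binom nr=\mu$. The expected total receipts of the decoy voters are therefore at least
\[
V\mu\,\E_{P^+}\sum_i\chi_i\pi_i^+\ \ge\ V\mu\,\E_{P^+}\sum_i\chi_i\pi_i\ =\ V\mu\,(r-\E_{P^+}u)\ =\ V\mu\,(\ell+\ell'-G),
\]
where the inequality is Lemma~\ref{lem:beliefs}. The rival buys only when $\pi_i\ge\theta$, and so pays at most $V\ell'(1-\theta)/\theta$ of this amount. The adversary pays the rest. She also pays at least $V\ell$ to real voters.
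\end{proof}

By \eqref{eq:G}, the adversary wants histories at which both $u$ and $\Delta$ are large. These aims conflict. A large $u$ requires much uncertainty about individual types, and this uncertainty makes $f$ flat.

\begin{lemma}\label{lem:point}
Suppose $Q(\tau)>0$ and $\Delta>0$, and let $g=Mf(r+1)$. Then $M\ge0$ and
\begin{enumerate}
\item[(a)] $(1-\theta)u\Delta\le g$ and $\sigma^2\Delta\le g$;
\item[(b)] $g\le Q(X>r\mid\tau)\le1$;
\item[(c)] $gM^2\le6\sigma^2+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $f(r+1)>0$, Lemma~\ref{lem:beliefs} applies and gives $(1-a_i)\pi_if(r+1)\le a_i(1-\pi_i)f(r)$. Writing $a_i-\pi_i=a_i(1-\pi_i)-(1-a_i)\pi_i$, we obtain
\[
(a_i-\pi_i)f(r+1)\ge a_i(1-\pi_i)\Delta\ge0.
\]
Thus $a_i\ge\pi_i$, and so $a_i(1-\pi_i)$ is at least as large as both $\pi_i(1-\pi_i)$ and $a_i(1-a_i)$. Summing over $i$ and using \eqref{eq:u} proves $M\ge0$ and (a).

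For integers $j,j'\ge0$, log-concavity gives
\begin{equation}\label{eq:lc}
f(r+1)\,f(r+1+j+j')\le f(r+1+j)\,f(r+1+j').
\end{equation}
Let $N=\max\{X-r,0\}$, and take expectations under $Q(\cdot\mid\tau)$. Summing \eqref{eq:lc} over $j,j'$ yields $f(r+1)\E N\le Q(X>r\mid\tau)^2$. As $M\le\E N$, this proves (b).

Finally, sum \eqref{eq:lc} with weights $(j-j')^2$. The right side is at most $2\sigma^2$. On the left we use $\sum_{j+j'=y-1}(j-j')^2=(y^3-y)/3$. This gives $f(r+1)\E[N^3-N]\le6\sigma^2$, and hence $f(r+1)\E N^3\le6\sigma^2+1$. Part (c) follows from $M^3\le(\E N)^3\le\E N^3$.
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{thm:lower}\textnormal{\bf[No menu does much better than brute force]}
In the model of Section~\ref{sec:model}, every equilibrium of every mechanism satisfies, in each district $k$,
\[
C_k\ge V\left[\ell_k+\frac{n_k-r_k}{r_k+1}\,(\ell_k-\Gamma_k)\right],
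\quad\text{where}\quad
\Gamma_k=\min\left\{\frac{1+\sqrt{2r_k+2}}{1-\theta},\ 18\sqrt{\frac{r_k}{1-\theta}}\right\}.
\]
\end{theorem}

\begin{proof}
Assumption \eqref{eq:blind} says that $\mu\ge(1-\theta)/\theta$. By Lemma~\ref{lem:rent}, it suffices to show $G\le\Gamma$. Write $b=1-\theta$ and choose $\rho=(r+1)/(n+1)$. Then $z=z^+=\max_jQ(X=j)$, and \eqref{eq:G} becomes $G=\E_Q[u\Delta]/z$.

For the first bound, let $t_j=Q(X=r+1+j)/z\in[0,1]$ and $\Sigma=\sum_{j\ge0}t_j$. Parts (a) and (b) of Lemma~\ref{lem:point} give $G\le\Sigma/b$. For $j\ge1$, the binomial probabilities satisfy $t_j\le t_{j-1}(r+1)/(r+1+j)$, that is, $jt_j\le(r+1)(t_{j-1}-t_j)$. Hence $\sum_jjt_j\le r+1$, and
\[
\Sigma^2=\sum_jt_j^2+2\sum_jt_j\sum_{j'<j}t_{j'}\le\Sigma+2(r+1).
\]
It follows that $\Sigma\le1+\sqrt{2r+2}$.

For the second bound we may assume $\sqrt{rb}>18$, since $G\le r$ in any case. Consider a history with $\Delta>0$. By Lemma~\ref{lem:point} and $\Delta\le f(r+1)$,
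\[
(6\sigma^2+1)M^2\Delta\le6gM^2+M^2f(r+1)\le6gM^2+\max\{1,gM^2\}\le7(6\sigma^2+1).
\]
So $M^2\Delta\le7$. We also have $\sigma^2\Delta\le1$, $u\Delta\le1/b$ and $u\le r$. With $K^2=8rb$, these inequalities give $u\Delta\,(K^2+\sigma^2+M^2)\le16r$. By Jensen's inequality,
\[
u\Delta\le\frac{16r}{K^2+\E_Q[(X-r)^2\mid\tau]}\le\E_Q\left[\frac{16r}{K^2+(X-r)^2}\,\middle|\,\tau\right].
\]
This also holds trivially when $\Delta\le0$. Taking expectations and using $Q(X=j)\le z$, we get
\[
G\le\sum_{j\in\mathbb Z}\frac{16r}{K^2+j^2}\le16r\Big(\frac\pi K+\frac1{K^2}\Big)=\sqrt{\frac rb}\,\Big(\frac{16\pi}{\sqrt8}+\frac2{\sqrt{rb}}\Big)<18\sqrt{\frac rb}.\qedhere
\]
\end{proof}

Suppose that all districts have the same $n$ and $r$, and that the adversary pursues the goal in GMT, namely all real ballots of $q$ districts. Summing over districts shows that she spends at least
\begin{equation}\label{eq:districts}
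qnV\left(1-\frac{19\,\bar k/q}{\sqrt{(1-\theta)r}}\right).
\end{equation}
For example, take $n=100{,}000$, $r=1{,}000$ and $q=\bar k/2$. Averaged over all districts, brute force costs $50{,}000\,V$ per district, and the Devil's Menu without a rival costs about $500\,V$. If there is a rival with $W=2V$, the first expression in $\Gamma_k$ shows that every mechanism costs more than $40{,}000\,V$.

\subsection{Which assumptions matter}\label{sec:assumptions}

By \eqref{eq:districts}, a fixed share of the districts costs asymptotically its full brute-force price whenever $(1-\theta)r\to\infty$. The next result shows that $1/r$ is the right order for the rival's margin, and that access to the messages is essential. It uses the mechanism in Section~5.1 of GMT, without the small premia.

\begin{proposition}\label{prop:boundary}
Suppose that either (i) $W\le(1+1/r_k)V$ for all $k$, or (ii) the rival observes only which ballots have been sold. Then, for any integers $0\le\ell_k\le r_k$, some mechanism has an equilibrium in which the adversary buys $\ell_k$ real ballots in district $k$ and $C_k=V\ell_k$.
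\end{proposition}

\begin{proof}
Citizens simultaneously declare their types. If exactly $r_k$ citizens of district $k$ claim to be real, $\ell_k$ of them are drawn uniformly and offered $V$. Otherwise no offers are made there. Let citizens report truthfully and accept all offers. Derive beliefs from trembles that make all mistakes equally likely, and let the rival buy exactly when $\pi_i>\theta$.

A real voter obtains $V$ whatever he does. A decoy voter who lies stops all offers in his district. In case (i), the rival then assigns probability $r_k/(r_k+1)\le\theta$ to each claimant. In case (ii), the rival assigns probability $r_k/n_k\le\theta$ to each citizen of the district, by symmetry. In both cases the liar earns nothing.
\end{proof}

The lower bound does not depend on the number of prices or rounds, or on how the mechanism links the districts. It does use the rival's willingness to buy all profitable ballots. It also uses the payment rules. We claim nothing about contracts under which a citizen surrenders his ballot before his payment is determined. GMT do not use such contracts either.

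\section{Buying Real Ballots as Cheaply as Possible}\label{sec:sharp}

We now determine the saving that Theorem~\ref{thm:lower} leaves open. Fix $\bar k$, $\theta$ and a share $\alpha\in(0,1)$. All districts have $n$ citizens and $r$ real voters, and we take limits along a sequence with
\begin{equation}\label{eq:regime}
r\to\infty,\qquad r/n\to p\in[0,\theta).
\end{equation}
Let $C^*$ be the infimum of $\bar k^{-1}\sum_kC_k$ over all mechanisms and equilibria with $\bar k^{-1}\sum_k\ell_k\ge\alpha r$. The target is thus an expected number of ballots, and the adversary may choose the equilibrium.

\subsection{Shepp's stopping problem}

In Shepp's urn game, a player draws good and bad balls without replacement from an urn of known composition and may stop at any time. Its continuous limit has the following solution. Let $\Phi$ be the standard normal distribution function, and let $\beta\approx0.8399$ be the positive root of $(1-\beta^2)\Phi(\beta)=\beta\varphi(\beta)$. Define
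\[
v(x)=\begin{cases}(1-\beta^2)\,\Phi(x)/\varphi(x),&x<\beta,\\ x,&x\ge\beta.\end{cases}
\]
\citet{shepp} proved that if $H$ is a Brownian bridge on $[0,1]$ from $x$ to $0$, then the supremum of $\E H(T)$ over stopping times $T\le1$ equals $v(x)$. It is attained by stopping as soon as $H(t)\ge\beta\sqrt{1-t}$.

We can write $H(t)=B(t)+x(1-t)$ with $B$ a standard bridge. So $v$ is a supremum of affine functions with slopes in $[0,1]$, and is $1$-Lipschitz. Moreover, $v(x)\ge\max\{x,0\}$, strictly for $x<\beta$. Indeed, $(1-\beta^2)\Phi(x)-x\varphi(x)$ vanishes at $\beta$ and has derivative $(x^2-\beta^2)\varphi(x)$, which is negative on $[0,\beta)$.

For $\gamma>0$ and a standard normal variable $Z$, put
\[
J_\gamma(x)=\E\,v(x+\gamma Z),\qquad\kappa(\alpha,\gamma)=\min_{x\in\mathbb R}\big\{J_\gamma(x)-(1-\alpha)x\big\}.
\]
The function $J_\gamma$ is smooth and strictly larger than $\max\{x,0\}$. Hence the minimum is attained and positive. It is continuous in $\gamma$ because $v$ is Lipschitz. From now on,
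\[
\gamma=\sqrt{\frac{\theta-p}{1-p}},\qquad\kappa=\kappa(\alpha,\gamma).
\]

\subsection{The urn attack}

The attack is run separately in each district. Its parameters are a number $\theta'\in(p,\theta)$, an integer $L\ge1$, a real number $x$ and a price $\delta\le V$. Let $b'=1-\theta'$ and $\bar D=rb'/\theta'$.
\begin{enumerate}
\item All citizens are simultaneously offered $\delta$. Those who decline form the \emph{pool}.
\item Each member of the pool receives an independent uniform label in $\{1/L,2/L,\dots,1\}$.
\item Labels are called in increasing order. Citizens whose label is called are offered $V$, and state their types after selling.
\item Let $R(t)$ and $D(t)$ count the real and the decoy voters in the pool with label at most $t$, and set
\[
Y_r(t)=\sqrt{\frac{b'}r}\Big(R(t)-\frac r{\bar D}D(t)\Big),\qquad H_r(t)=Y_r(t)-Y_r(1)+x(1-t).
\]
The adversary computes $H_r(t)$ from the statements made so far and the size of the pool. She stops at the first $t\in\{0,1/L,\dots,1-1/L\}$ at which $H_r(t)\ge\beta\sqrt{1-t}$ and real ballots make up less than a share $\theta$ of the uncalled pool. If there is no such $t$, she stops at $1$. Call the stopping time $T_r$.
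\end{enumerate}
The first step thins out the decoys until the pool is almost rich enough to attract the rival. The other steps are the urn game.

\begin{proposition}\label{prop:urn}
Under \eqref{eq:regime},
\[
C^*\le V\left[\alpha n-(\kappa-o(1))\frac{n-r}{\sqrt{(1-\theta)r}}\right].
\]
\end{proposition}

\begin{proof}
\emph{Equilibrium.} Let $\xi=\bar D/(n-r)$, which is below $1$ for large $r$ because $\theta'>p$. Real voters decline $\delta$, and decoy voters decline it independently with probability $\xi$. Everyone accepts $V$ and states his type truthfully. The rival responds optimally to some consistent beliefs. The resulting distribution of play does not depend on $\delta$, so we may set
\[
\delta=V\,\E D(T_r)/\bar D\in[0,V].
\]
On the path of play, the uncalled members of the pool are exchangeable, so the stopping rule ensures that the rival buys nothing. By symmetry, a decoy voter who joins the pool is offered $V$ with probability $\E D(T_r)/\bar D$. He is therefore indifferent in Step~1. A real voter loses nothing by declining $\delta\le V$. At all later information sets, accepting $V$ is optimal because no price is higher, and a seller's statement does not affect his payoff. So this is an equilibrium.

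Each decoy voter receives $\delta$ in expectation. With $\ell=\E R(T_r)$, the cost satisfies
\begin{equation}\label{eq:cost}
\frac CV=\ell+(n-r)\frac{\E D(T_r)}{\bar D}=\frac{n\ell}r-\frac{n-r}{\sqrt{b'r}}\,\E Y_r(T_r).
\end{equation}

\emph{The limit process.} The process $Y_r$ has mean zero. For grid points $t\le t'$, its covariance is
\[
b'\Big[t(1-t')+\frac r{\bar D}\,t(1-\xi t')\Big]=t-\frac{b'n}{n-r}\,tt'\ \longrightarrow\ t(1-t')+\gamma'^2tt',
\]
where $\gamma'^2=(\theta'-p)/(1-p)$. It is a sum of independent contributions of size $O(r^{-1/2})$. By the central limit theorem, it converges in distribution on the grid to $Y(t)=B(t)+\gamma'Zt$, with $B$ a standard bridge independent of $Z$. Accordingly, $H_r$ converges to
\[
H(t)=Y(t)-Y(1)+x(1-t)=B(t)+(x-\gamma'Z)(1-t).
\]
Given $Z$, this is a Brownian bridge from $x-\gamma'Z$ to $0$.

Choose $x$ to attain $\kappa(\alpha,\gamma')$, and let $T$ be Shepp's stopping time for $H$. Apply his theorem conditionally on $Z$, with $x$ replaced by an arbitrary $x'$ but with $T$ unchanged. This gives
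\[
\E Y(T)+x'(1-\E T)\le J_{\gamma'}(x'),\qquad\text{with equality at }x'=x.
\]
The two sides must have the same derivative at $x$, and that of the right side is $1-\alpha$. Hence $\E T=\alpha$ and $\E Y(T)=\kappa(\alpha,\gamma')$.

\emph{Passing to the limit.} Let $T^L\ge T$ be the first grid time at which $H(t)\ge\beta\sqrt{1-t}$. If $T<1$, then almost surely $H$ lies strictly above this boundary on intervals arbitrarily soon after $T$, by the strong Markov property and the local oscillation of Brownian paths. So $T^L\to T$ almost surely as $L\to\infty$. By dominated convergence, $\E T^L\to\alpha$ and $\E Y(T^L)\to\kappa(\alpha,\gamma')$.

Now fix $L$. At each grid point $t<1$, the variable $H(t)$ has a density, and the share of real ballots in the uncalled pool tends to $\theta'<\theta$ in probability. Therefore $(T_r,Y_r(T_r))$ converges in distribution to $(T^L,Y(T^L))$. Second moments are bounded, so expectations converge too. Also $\ell/r\to\E T^L$, because $\E\max_t|R(t)-rt|=O(\sqrt r)$.

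To meet the target exactly, replace the attack, with a suitable probability, by an offer of $V$ to everyone or by no offer at all. Both alternatives have $C/V=n\ell/r$. The required probability tends to $0$ when first $r\to\infty$ and then $L\to\infty$. The claim follows from \eqref{eq:cost} on taking these limits and finally letting $\theta'\uparrow\theta$.
\end{proof}

\subsection{Optimality}

The urn attack never asks a real voter to randomize and learns about each citizen in at most two steps. Richer communication does not improve even the constant.

\begin{theorem}\label{thm:sharp}\textnormal{\bf[The exact saving]}
In the model of Section~\ref{sec:model}, with $\bar k$, $\theta$ and $\alpha$ fixed and under \eqref{eq:regime},
\[
C^*=V\left[\alpha n-(\kappa+o(1))\frac{n-r}{\sqrt{(1-\theta)r}}\right].
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:urn}, only the lower bound remains. Fix a mechanism, an equilibrium and a district, and use the notation of Section~\ref{sec:lower}. All error terms below are uniform in these choices. Let $x$ attain $\kappa$, and put
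\[
b=1-\theta,\qquad s_0=1-p,\qquad m_0=\frac{xs_0}{\sqrt b},\qquad\rho=\frac{r+m_0\sqrt r}n.
\]
Then $\rho\in(0,1)$ for large $r$. Let $\varphi_s$ be the normal density with mean $0$ and variance $s$. The local limit theorem for the binomial distribution and the identity $z^+/z=(n-r)\rho/((r+1)(1-\rho))$ give
\begin{equation}\label{eq:z}
\sqrt r\,z^+\to\varphi_{s_0}(m_0),\qquad\sqrt r\,\Big(1-\frac z{z^+}\Big)\to\frac{m_0}{s_0}=\frac x{\sqrt b}.
\end{equation}
Define $a_i$, $M$ and $\sigma^2$ at every node reached under $Q$, in the same way as at terminal nodes. Set $m=M/\sqrt r$ and $s=\sigma^2/r$. At the root, $m=m_0$ and $s=s_0+o(1)$. We bound $\E_Q[u\Delta]$ by a function of $(m,s)$ whose expectation no communication can raise appreciably.

\emph{Step 1: A potential.} Let $U=\varphi v$, and for $s>0$ define
\[
\Psi(m,s)=\begin{cases}b^{-1}\,U(m/\sqrt s),&s\le b,\\[2pt] \E\,\Psi\big(m+\sqrt{s-b}\,Z,\ b\big),&s>b.\end{cases}
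\]
For $s\le b$, this is Shepp's value function multiplied by $\varphi_s(m)/b$. The function $U$ equals $(1-\beta^2)\Phi(y)$ for $y<\beta$ and $y\varphi(y)$ for $y\ge\beta$. It is nonnegative, bounded and continuously differentiable, and $U'$ is Lipschitz. Moreover, $U''(y)+yU'(y)$ equals $0$ for $y<\beta$ and $-2y\varphi(y)<0$ for $y>\beta$. For $s>b$, the function $\Psi$ solves the heat equation. Since $\Psi$ is continuous across $s=b$, it follows that
\begin{equation}\label{eq:super}
\tfrac12\,\partial_m^2\Psi\le\partial_s\Psi
\end{equation}
on $\{s>0\}$, in the sense of distributions.

Next, we have
\begin{equation}\label{eq:major}
\Psi(m,s)\ge\min\{1/s,1/b\}\;m\,\varphi_s(m).
\end{equation}
For $s\le b$, this is the inequality $v(y)\ge y$. At $s=b$ it reads $\Psi(\cdot,b)\ge-\varphi_b'$. Convolving with $\varphi_{s-b}$ gives $\Psi(\cdot,s)\ge-\varphi_s'$, which is \eqref{eq:major} for $s>b$.

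Finally, $\Psi(m,b)=b^{-1/2}\varphi_b(m)\,v(m/\sqrt b)$. As a function of $m$, the ratio $\varphi_b(m)\varphi_{s_0-b}(m-m_0)/\varphi_{s_0}(m_0)$ is the normal density with mean $x\sqrt b$ and variance $b\gamma^2$. Hence
\begin{equation}\label{eq:start}
\Psi(m_0,s_0)=b^{-1/2}\,\varphi_{s_0}(m_0)\,J_\gamma(x).
\end{equation}

\emph{Step 2: Terminal histories.} Fix a small $\eta\in(0,1/2)$ such that $(m_0,s_0)$ belongs to the compact set
\[
A=\{(m,s):|m|\le1/\eta,\ \eta^3\le s\le1/\eta\}.
\]
If $\Delta>0$, then Lemma~\ref{lem:point} and $u\le r$ give
\[
u\Delta\le\min\{1/s,1/b\}\,g\le1/b.
\]
By \eqref{eq:llt}, $g=m\varphi_s(m)+o(1)$ uniformly on $A$. So \eqref{eq:major} yields $u\Delta\le\Psi(m,s)+o(1)$ on $A$. This also holds if $\Delta\le0$, because $\Psi\ge0$. Three cases cover the histories outside $A$.
\begin{itemize}
\item Those with $|m|>1/\eta$ or $s>1/\eta$ have $Q$-probability $O(\eta)$, because $\E_Q[m^2+s]=\E_Q(X-r)^2/r$ is bounded.
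\item If $s<\eta^3$, $|m|>\eta$ and $\Delta>0$, then Lemma~\ref{lem:point}(c) gives $g\le6\eta+o(1)$.
\item If $s<\eta^3$ and $|m|\le\eta$, then Chebyshev's inequality gives $Q(|X-r|\le2\eta\sqrt r\mid\tau)\ge1/2$. These histories therefore have $Q$-probability at most $2Q(|X-r|\le2\eta\sqrt r)=O(\eta)+o(1)$.
\end{itemize}
Consequently, with $(m,s)$ evaluated at the terminal history,
\begin{equation}\label{eq:terminal}
\E_Q[u\Delta]\le\E_Q[\Psi(m,s)\mathbf 1_A]+O(\eta)+o(1).
\end{equation}

\emph{Step 3: Communication.} Let $\widetilde\Psi(m,s)$ be the average of $\Psi(m+y,s+y')$ against a smooth probability density supported on $|y|\le\epsilon$, $\epsilon\le y'\le2\epsilon$. Take $\epsilon>0$ so small that $|\widetilde\Psi-\Psi|\le\eta$ on $A$. On $\mathbb R\times[0,\infty)$, the function $\widetilde\Psi$ is nonnegative, has bounded derivatives of every order, and satisfies \eqref{eq:super} pointwise.

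Consider one move under $Q$. By \eqref{eq:product}, at most one posterior changes, say from $a$ to $a+d$. Given the current node, $a$ is fixed, $d$ has mean zero, and $|d|\le1$. The increments of $m$ and $s$ are
\[
\frac d{\sqrt r}\qquad\text{and}\qquad\frac{(1-2a)d-d^2}r,
\]
and the second has absolute value at most $|d|/r$. By Taylor's formula, the conditional expectation of the increment of $\widetilde\Psi$ is
\[
\Big(\tfrac12\partial_m^2\widetilde\Psi-\partial_s\widetilde\Psi\Big)\frac{\E d^2}r+O_\eta\Big(\frac{\E d^2}{r^{3/2}}\Big).
\]
The first term is nonpositive. The numbers $d$ are the increments of the martingale $\E_Q[X\mid\text{current node}]$, so the expected sum of their squares over the whole play is at most $\operatorname{Var}_QX=O(r)$. Whatever the length of the mechanism, the expected total increase of $\widetilde\Psi$ is thus at most $O_\eta(r^{-1/2})$. Together with \eqref{eq:terminal}, this gives
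\[
\E_Q[u\Delta]\le\Psi(m_0,s_0)+O(\eta)+o(1).
\]
Letting $r\to\infty$ and then $\eta\to0$ removes the term $O(\eta)$.

\emph{Step 4: The cost.} Insert this bound, \eqref{eq:z} and \eqref{eq:start} into \eqref{eq:G}. Since $\E_Pu=r-\ell-\ell'$, we get
\begin{equation}\label{eq:Gsharp}
G\le\sqrt{\frac rb}\left[J_\gamma(x)-x\Big(1-\frac{\ell+\ell'}r\Big)+o(1)\right].
\end{equation}
Substitute this into Lemma~\ref{lem:rent}. The coefficient of $\ell'$ becomes $\mu(1-x/\sqrt{rb})-(1-\theta)/\theta$, which is positive for large $r$ because $p<\theta$. Dropping that term leaves
\[
\frac CV\ge(1+\mu)\ell-\mu\sqrt{\frac rb}\left[J_\gamma(x)-x\Big(1-\frac\ell r\Big)+o(1)\right].
\]
The right side is affine in $\ell$, and increasing for large $r$. We may therefore average over districts and replace the average of $\ell_k$ by $\alpha r$. The bracket then equals $\kappa+o(1)$. Finally, $(1+\mu)\alpha r=\alpha n-\alpha\mu$ and $\mu\sim(n-r)/r$, which proves the theorem.
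\end{proof}

\section{Extensions and Applications}\label{sec:ext}

\subsection{A rival who may not come}

Suppose that the rival appears only with probability $\lambda\in(0,1]$. The event is independent of everything else and is revealed after the mechanism ends.

\begin{proposition}\label{prop:lambda}
In this variant, every equilibrium of every mechanism satisfies
\[
C_k\ge V\Big[\ell_k+\lambda\,\frac{n_k-r_k}{r_k+1}\,(\ell_k-\Gamma_k)\Big].
\]
Conversely, any expected purchases $\ell_k\in[0,r_k]$ are attained in an equilibrium of some mechanism with $C_k=V\big[\ell_k+\lambda\frac{n_k-r_k}{r_k}\ell_k\big]$.
\end{proposition}

\begin{proof}
Define $\chi_i$, $u$ and $\ell'$ conditionally on the rival's appearance. The proof that $G\le\Gamma$ is unchanged. In Lemma~\ref{lem:rent}, imitation now earns at least $\lambda V\chi_i$, and the rival pays decoy voters at most $\lambda V\ell'(1-\theta)/\theta$. The lower bound follows.

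For the converse, the adversary approaches district $k$ with probability $\ell_k/r_k$. She offers $\lambda V$ to all its citizens simultaneously. If exactly $r_k$ decline, she offers them $V$, and otherwise she makes no further offer. Let decoy voters accept the first offer, let real voters decline it, and let everyone accept the second. A decoy voter who deviates by declining can sell only to the rival, and so expects at most $\lambda V$. No real voter can obtain more than $V$. With any consistent beliefs and a best response of the rival, this is an equilibrium with the stated cost.
\end{proof}

\subsection{An adversary who may come back}

The rival need not be a different person. Suppose that the adversary values every real ballot at $W$ and sees the history of her own mechanism. She can commit to its rules, but cannot rule out one further round of purchases at the price $V$. Her later self then acts as the rival.

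The proof of Lemma~\ref{lem:rent} shows that her total spending in a district is at least $V[\ell+\ell'+\mu(\ell+\ell'-G)]$. We have bounded $G$ by $\Gamma$ and by \eqref{eq:Gsharp}, and the urn attack triggers no later purchases. Hence Theorems~\ref{thm:lower} and~\ref{thm:sharp} also hold for her total spending and total purchases. For such an adversary, the weakness that GMT observed in one mechanism is shared by all mechanisms of Section~\ref{sec:model}, with any number of districts.

\subsection{The market for lemons}

The same model describes a market in the spirit of \citet{akerlof}, in which $r$ of $n$ sellers own a good car, valued at $V$, and the others own worthless ones. GMT propose that a buyer who knows $r$ should screen the sellers online. Suppose that a dealer who values good cars at $W>V$ can read the exchange and approach the remaining sellers. Under \eqref{eq:regime}, a buyer who wants a fixed share of the good cars then spends at least $(1-o(1))Vn/r$ per good car, as she would by buying blindly. If the dealer sees only which cars were sold, she can spend $V$ per good car, by Proposition~\ref{prop:boundary}. Keeping the messages from the dealer therefore lowers her cost by a factor asymptotic to $n/r$.

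\section{Conclusion}\label{sec:conc}

Knowing the number of real ballots lets an adversary detect a false claim. With voluntary sales for immediate payment, she cannot do so without also identifying real voters to a second buyer who reads the messages. If that buyer has a fixed positive margin and cannot profit from blind buying, the best attack on a fixed share of the real ballots saves a fraction of order $r^{-1/2}$ of the brute-force cost, with the constant given in Theorem~\ref{thm:sharp}.

Three questions remain open. We do not know the optimal saving when the rival has a limited budget, or when the rival sees only part of the messages. Nor do we know the sharp constant when the adversary must reach her target with certainty. Our lower bounds apply to that case, but the urn attack meets the target only in expectation.

\begin{thebibliography}{99}

\bibitem[Akerlof(1970)]{akerlof}
Akerlof, G.~A. (1970). The market for ``lemons'': Quality uncertainty and the market mechanism. \emph{Quarterly Journal of Economics}, 84.

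\bibitem[Bar-Yossef et~al.(2004)]{bjks}
Bar-Yossef, Z., Jayram, T.~S., Kumar, R., and Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. \emph{Journal of Computer and System Sciences}, 68.

\bibitem[Calzolari and Pavan(2006)]{cp}
Calzolari, G. and Pavan, A. (2006). Monopoly with resale. \emph{RAND Journal of Economics}, 37.

\bibitem[Chaum(2016)]{chaum}
Chaum, D. (2016). Random-sample voting. White paper.

\bibitem[Cr\'emer and McLean(1988)]{cm}
Cr\'emer, J. and McLean, R.~P. (1988). Full extraction of the surplus in Bayesian and dominant strategy auctions. \emph{Econometrica}, 56.

\bibitem[Dworczak(2020)]{dworczak}
Dworczak, P. (2020). Mechanism design with aftermarkets: Cutoff mechanisms. \emph{Econometrica}, 88.

\bibitem[Fuchs et~al.(2016)]{fos}
Fuchs, W., \"Ory, A., and Skrzypacz, A. (2016). Transparency and distressed sales under asymmetric information. \emph{Theoretical Economics}, 11.

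\bibitem[Gersbach et~al.(2017)]{gmt17}
Gersbach, H., Mamageishvili, A., and Tejada, O. (2017). Sophisticated attacks on decoy ballots: The Devil's Menu and the market for lemons. arXiv:1712.05477.

\bibitem[Gersbach et~al.(2022)]{gmt22}
Gersbach, H., Mamageishvili, A., and Tejada, O. (2022). Lemons and peaches: Multi-stage buying mechanisms with a Devil's Menu. \emph{Mathematical Social Sciences}, 117.

\bibitem[H\"orner and Vieille(2009)]{hv}
H\"orner, J. and Vieille, N. (2009). Public vs.\ private offers in the market for lemons. \emph{Econometrica}, 77.

\bibitem[Kreps and Wilson(1982)]{kw}
Kreps, D.~M. and Wilson, R. (1982). Sequential equilibria. \emph{Econometrica}, 50.

\bibitem[Parkes et~al.(2017)]{parkes}
Parkes, D.~C., Tylkin, P., and Xia, L. (2017). Thwarting vote buying through decoy ballots. In \emph{Proceedings of IJCAI 2017}.

\bibitem[Pitman(1997)]{pitman}
Pitman, J. (1997). Probabilistic bounds on the coefficients of polynomials with only real zeros. \emph{Journal of Combinatorial Theory, Series A}, 77.

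\bibitem[Shepp(1969)]{shepp}
Shepp, L.~A. (1969). Explicit solutions to some problems of optimal stopping. \emph{Annals of Mathematical Statistics}, 40.

\end{thebibliography}

\end{document}
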